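\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE A Barrier Proof of Short-Horizon Convergence for a Multiclass Mean-Field Game in the Internet of Battlefield Things (IoBT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the theorem of Abuzainab and Saad that compares a finite misinformation game in the Internet of Battlefield Things (IoBT) with its multiclass mean-field limit. The earlier proof imports a gradient estimate for the finite game and then couples a forward and a backward integral inequality. Here, both steps are replaced by one explicit quadratic function, which bounds the squared errors in the cost functions and is a supermartingale along the equilibrium dynamics. The only outside result used is Dynkin's formula. It is assumed that the horizon is short and that the running cost is strongly convex in the control at the initial mean field. The mean-square errors of the game with $N+1$ nodes are then $O(1/N+\varepsilon_N^2)$, where $\varepsilon_N$ is the mismatch between the formulas for the link probabilities in the two games. With the link probabilities used in the original proof, $\varepsilon_N=O(1/N)$, and the original bound follows. An example shows that the mismatch term cannot be dropped in general.
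\end{abstract}

\section{Introduction}

In the Internet of Battlefield Things (IoBT), false information injected at a few devices can spread like an epidemic. Abuzainab and Saad \cite{AS} model the defense against this attack as a game in which nodes of several classes choose how readily to accept what they receive. The finite game is expensive to solve, so it is replaced by a mean-field game. The justification is \cite[Theorem 1]{AS}: over a short horizon, the state distributions and the cost functions of the two games differ by $O(1/N)$ in mean square.

Such limits have been studied for finite-state games by two main methods. In \cite{GMS2} and \cite{GMS}, Gomes, Mohr, and Souza first show that, for a short horizon, changing the state of one player changes the cost function of another by $O(1/N)$ \cite[Proposition 7]{GMS}. With this gradient estimate, they derive a backward integral inequality for the costs and a forward one for the distributions, and then combine the two. The proof in \cite{AS} adapts this scheme to several classes and quotes the gradient estimate without reproving it. In \cite{HSY}, short-horizon convergence is obtained in discrete time, again through Lipschitz bounds that are uniform in $N$. The second method, due to \cite{CDLL}, is developed for finite state spaces in \cite{BC} and \cite{CP}. It compares the finite game with a solution of the master equation, and it reaches arbitrary horizons under monotonicity assumptions.

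However, both methods start from a regularity theorem for the dependence of a cost function on the population. For the first method, this is the gradient estimate. The works in \cite{BC} and \cite{CP} need a classical solution of the master equation with a Lipschitz gradient, and they assume transition rates that are bounded away from zero, which is not the case in the IoBT.

This paper contributes a proof that needs no regularity theorem of this kind. Its main points are the following:
\begin{itemize}
\item We bound the squared error in the cost functions, at \emph{every} configuration of the network, by the squared distance from that configuration to the mean-field trajectory plus a small constant. The same function controls the error in the distributions. No gradient estimate, master equation, or Gronwall argument is needed.
\item For a short horizon, we obtain the mean-square bound $O(1/N+\varepsilon_N^2)$, where $\varepsilon_N$ measures the mismatch between the link probabilities of the two games. Strong convexity of the running cost, which \cite{AS} requires everywhere, is used only at the initial mean field.
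\item The proof in \cite{AS} works with link probabilities for which $\varepsilon_N=O(1/N)$, and there our bound is exactly that of \cite[Theorem 1]{AS}. The formulas displayed in \cite{AS} differ from these, and we show by an example that the $O(1/N)$ bound is false if they are read literally.
\end{itemize}

Several ingredients are known. Dynkin's formula is applied to squared errors in \cite{GMS2,GMS,AS}, and the estimate for best responses follows the argument of \cite[Proposition 1]{GMS2}. Comparing a population process with a deterministic trajectory goes back to \cite{Kurtz}, and is done for zero-sum games in \cite{Av}. A nonnegative jump term is discarded as in \cite{BC}, and continuation in time is a standard device for differential equations. What we have not seen elsewhere is the use of the squared distance as a pointwise barrier for the cost errors of all players at once.

Sections II and III recall the model and the mean-field game. Section IV defines the finite game and proves the theorem. Section V gives the example, and Section VI concludes. Two short computations are placed in the appendices.

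\section{System Model}

\subsection{Epidemic Model}

The model is that of \cite{AS}. Each node belongs to a class $c$ in a finite set $\cC$. A class specifies a device type and a degree $k_c\in\{1,\dots,K_{\max}\}$. The classes have proportions $\pi_c>0$, and the mean degree is $\langle k\rangle=\sum_c k_c\pi_c$. A node is susceptible, exposed, latent, or infected, so its state lies in $\cS=\{S,E,L,I\}$. We write $\bs e_l$, $l\in\cS$, for the standard basis of $\mathbb{R}^{\cS}$, and $\|\cdot\|$ for the Euclidean norm.

Nodes interact through the pair $\bg=(\Theta,\eta)$ of probabilities that a link leads to an infected node and to a susceptible node. If the classes have state distributions $\bs m=(\bs m_c)_{c\in\cC}$, this pair is
\begin{equation}
\Gamma(\bs m)=\sum_{c\in\cC}\frac{k_c\pi_c}{\langle k\rangle}\,(m_c^I,m_c^S). \label{Gamma}
\end{equation}
Its analogues in the finite game can exceed $1$, so we let $\bg$ range over $\Omega=[0,2K_{\max}]^2$.

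Put $R_c=\lambda_c+k_c\Theta$ and $L_c=(1-\lambda_c)\max\{1-\Theta,0\}^{k_c}$. A node of class $c$ that accepts information with probability $a\in[0,1]$ moves from state $l$ to state $j$ at rate $G_c^{lj}(a,\bg)$, where
\begin{equation}
\begin{gathered}
G_c^{SE}=(1-a)R_c,\qquad G_c^{SL}=(1-a)L_c,\qquad G_c^{SI}=aR_c,\\
G_c^{EI}=(1-\delta_c)\beta_c^E,\qquad G_c^{ES}=(1-\delta_c)\gamma_c^E,\qquad G_c^{LS}=1-\delta_c,\qquad G_c^{IS}=\nu_c,
\end{gathered}\label{rates}
\end{equation}
and all other entries are zero. The parameters $\lambda_c,\delta_c,\beta_c^E,\gamma_c^E,\nu_c$, and $\beta_c^L$ below, lie in $[0,1]$.

\subsection{Cost Functions}

Let $P_c=k_c\eta+1+s_c$ and $F_c=\lambda_ck_c\eta-k_c\Theta-\lambda_c+s_c$, where $s_c\ge0$ is a constant. The choice $s_c=0$ gives the model of \cite[Section II]{AS}, and $s_c=k_c+2$ gives the shifted model of \cite[Appendix A]{AS}. With a constant $\kappa\ge0$, the expected quality of information is
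\[
Q_c(a,\bg)=a(L_cP_c+F_c)+(1-a)\Big[\beta_c^LL_c(P_c-\kappa\delta_c)+\beta_c^E\big(F_c-\kappa\delta_c(1-L_c)\big)\Big].
\]
It is affine in $a$, with slope
\begin{equation}
A_c(\bg)=(1-\beta_c^L)L_cP_c+(1-\beta_c^E)F_c+\kappa\delta_c\big(\beta_c^LL_c+\beta_c^E(1-L_c)\big). \label{slope}
\end{equation}
Given a target $Q_T$, which may depend on the class, and an infection cost $\chi_c\ge0$, the running costs are
\[
v_c^S(a,\bg)=(Q_c(a,\bg)-Q_T)^2,\qquad v_c^E=v_c^L=0,\qquad v_c^I=\chi_c .
\]
All of these functions, and the rates, are bounded and Lipschitz on $[0,1]\times\Omega$. Let $v_{\max}$ be an upper bound for the running costs.

Initially every node is susceptible, so $\bg=(0,1)$. We assume that
\begin{equation}
A_c(0,1)\ne0\quad\text{for all }c\in\cC. \label{convex}
\end{equation}

\begin{remark}
Since $\partial_a^2v_c^S=2A_c^2$, condition (\ref{convex}) is strong convexity in $a$ at the single point $\bg=(0,1)$. The theorem of \cite{AS} rests on strong convexity at all points \cite[Proposition 1]{AS}. At $(0,1)$, each term of (\ref{slope}) is nonnegative. Hence, with or without the shift, (\ref{convex}) holds whenever $\lambda_c<1$ and either $\beta_c^L<1$ or $\kappa\delta_c>0$.
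\end{remark}

\section{IoBT Mean-Field Game with Multiclass Agents}

\subsection{Game Formulation}

Each node minimizes its expected running cost over $[0,T]$, and there is no terminal cost. For a vector $\bs y\in\mathbb{R}^{\cS}$ of future costs, define
\[
H_c^l(a,\bg,\bs y)=v_c^l(a,\bg)+\sum_{j\in\cS}G_c^{lj}(a,\bg)(y^j-y^l).
\]
A \emph{best response} of class $c$ to $(\bg,\bs y)$ is any minimizer of $H_c^S(\cdot,\bg,\bs y)$ on $[0,1]$. In the states other than $S$, the rates and the running costs are constants.

\subsection{Mean-Field Equilibrium}

A mean-field equilibrium (MFE) consists of Lipschitz functions $\bs m_c(t)$ and $\bs u_c(t)$ and measurable controls $\bar\alpha_c(t)\in[0,1]$ with the following properties. Write $\bar{\bg}=\Gamma(\bs m)$, $\bar G_c^{lj}=G_c^{lj}(\bar\alpha_c,\bar{\bg})$, and $\bar v_c^l=v_c^l(\bar\alpha_c,\bar{\bg})$. For almost every $t$, the control $\bar\alpha_c$ is a best response to $(\bar{\bg},\bs u_c)$, and the Kolmogorov and Hamilton--Jacobi (HJ) equations hold:
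\begin{align}
\dot{\bs m}_c&=\sum_{l,j}m_c^l\,\bar G_c^{lj}(\bs e_j-\bs e_l), & \bs m_c(0)&=\bs e_S, \label{kol}\\
-\dot u_c^l&=\bar v_c^l+\sum_j\bar G_c^{lj}(u_c^j-u_c^l), & \bs u_c(T)&=\bs 0. \label{hj}
\end{align}
The equation for $m^S$ printed in \cite[(2)]{AS} does not conserve mass. Equation (\ref{kol}) is the one determined by the rates (\ref{rates}), which are those of the transition diagram and the HJ equations of \cite{AS}.

\section{On the Convergence of the Finite IoBT Case}

\subsection{Game Formulation}

The finite game has a reference node $0$, of any class, and background nodes $1,\dots,N$. Node $p$ has class $c(p)$. There are $N_c\ge1$ background nodes of class $c$, and $N_c/N\to\pi_c$. Thus, $N_c\ge\rho N$ for some $\rho>0$ independent of $N$. Let $N_{\max}=\max_cN_c$.

A \emph{configuration} is a vector $x=(x_0,\dots,x_N)\in\cS^{N+1}$, and $x^{p,j}$ denotes $x$ with the state of node $p$ replaced by $j$. Let $\bs n_c(x)$ count the background nodes of class $c$ in each state, and put $\bs z_c=\bs n_c/N_c$ and $\bs z=(\bs z_c)_{c\in\cC}$. Node $p$ faces link probabilities $\bg_p(x)\in\Omega$. We allow any such functions and set
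\[
\varepsilon_N=\max_{p,x}\|\bg_p(x)-\Gamma(\bs z(x))\| .
\]

\begin{remark}\label{weights}
The natural choices for the reference node are
\begin{equation}
\bg_0=\sum_{c\in\cC}\frac{k_c\pi_c^N}{\langle k\rangle}\,\frac{(n_c^I,n_c^S)}{N_c},\qquad\text{with }\pi_c^N=\pi_c\ \text{ or }\ \pi_c^N=N_c/N. \label{links}
\end{equation}
A background node uses the same formula after removing itself from the counts and possibly adding node $0$. Therefore, $\varepsilon_N=O(1/N+\max_c|\pi_c^N-\pi_c|)$. The proof in \cite[Appendices B and C]{AS} treats the finite rates and costs as the mean-field ones evaluated at $\bs n_c/N_c$. This is the first choice, for which $\varepsilon_N=O(1/N)$. The formulas displayed in \cite[Section IV-A]{AS} are the second choice with the factor $1/\langle k\rangle$ omitted. We return to them in Section V.
\end{remark}

Given measurable feedback controls $\alpha_p(t,x)\in[0,1]$, node $p$ has rates and running cost
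\[
r_p^j=G_{c(p)}^{x_pj}(\alpha_p,\bg_p),\qquad v_p=v_{c(p)}^{x_p}(\alpha_p,\bg_p).
\]
The configuration $X_t$ is then a Markov chain, started with all nodes in state $S$. For a function $f(t,x)$ that is Lipschitz in $t$, define
\[
\D f(t,x)=\partial_tf(t,x)+\sum_{q=0}^N\sum_{j\in\cS}r_q^j(t,x)\big(f(t,x^{q,j})-f(t,x)\big).
\]
Dynkin's formula states that, for the chain started from any $x$ at a time $t_1\le t_2$,
\begin{equation}
\E_{t_1,x}f(t_2,X_{t_2})=f(t_1,x)+\E_{t_1,x}\int_{t_1}^{t_2}\D f(t,X_t)\,dt. \label{dynkin}
\end{equation}

Let $U_p(t,x)$ be the expected cost of node $p$ over $[t,T]$, and let $\bs U_p(t,x)=(U_p(t,x^{p,j}))_{j\in\cS}$. For almost every $t$,
\begin{equation}
\D U_p=-v_p,\qquad U_p(T,\cdot)=0. \label{hjN}
\end{equation}
The controls form an \emph{equilibrium} if, for almost every $t$, all $p$, and all $x$ with $x_p=S$, the control $\alpha_p$ is a best response of class $c(p)$ to $(\bg_p,\bs U_p)$. These are the HJ equations of the finite game of \cite{AS}, written node by node and with the jumps of all classes included. The function $u^{N,\bs n,l}_{ik}(t)$ of \cite{AS} is $U_0(t,x)$ when $c(0)=(i,k)$, $x_0=l$, and $\bs n(x)=\bs n$. Both $U_p$ and $u_c^l$ are expected costs, so they take values in $[0,Tv_{\max}]$.

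\subsection{Convergence Conditions of the Finite IoBT Game}

Fix any MFE and any equilibrium of the finite game. The errors to be estimated are
\[
V_c^N(t)=\E\|\bs z_c(X_t)-\bs m_c(t)\|^2,\qquad W_c^N(t)=\max_{p:\,c(p)=c}\E\|\bs U_p(t,X_t)-\bs u_c(t)\|^2 .
\]
Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\rho$ and the parameters of Section II. In particular, they do not depend on $N$, $T$, or the equilibria. We first record the only consequence of optimality that is needed.

\begin{prop}\label{br}
Assume (\ref{convex}). There is a constant $T_0\in(0,1]$ such that the following holds for $T\le T_0$ and almost every $t$. If $a$ is a best response of class $c$ to $(\bg,\bs y)\in\Omega\times[0,v_{\max}]^{\cS}$, then
\[
|a-\bar\alpha_c(t)|=O\big(\|\bg-\bar{\bg}(t)\|+\|\bs y-\bs u_c(t)\|\big).
\]
\end{prop}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

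\begin{thm}\label{main}
Assume (\ref{convex}). There is a constant $C$, independent of $N$ and $T$, such that if $\mu=CT<1$, then
\begin{equation}
\sum_{c\in\cC}\big(V_c^N(t)+W_c^N(t)\big)\le\frac{C}{1-\mu}\Big(\frac1N+\varepsilon_N^2\Big)\qquad\text{for all }t\in[0,T]. \label{bound}
\end{equation}
If, moreover, $\varepsilon_N^2\le M/N$ for all $N$, then $C$ can be chosen, depending also on $M$, so that $\mu=CT<1$ implies
\begin{equation}
\sum_{c\in\cC}\big(V_c^N(t)+W_c^N(t)\big)\le\frac{C}{1-\mu}\,\frac1{N_{\max}}\qquad\text{for all }t\in[0,T]. \label{original}
\end{equation}
\end{thm}

\begin{proof}
Define
\[
w_p(t,x)=U_p(t,x)-u_{c(p)}^{x_p}(t),\qquad \Phi(t,x)=\|\bs z(x)-\bs m(t)\|^2+\frac1N+\varepsilon_N^2 .
\]
Call a time $t$ \emph{good} if $w_p(t,x)^2\le\Phi(t,x)$ for all nodes $p$ and all configurations $x$. The following lemma is a computation at a fixed time.

\begin{lem}\label{local}
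There is a constant $C_1>0$ such that, for $T\le T_0$ and all $p$ and $x$:
\begin{enumerate}
\item at every good time, $\|\bs U_p-\bs u_{c(p)}\|^2\le C_1\Phi$;
\item at almost every good time, $\D\Phi\le C_1\Phi$ and $\D(w_p^2)\ge-C_1\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
The proof is given in Appendix B.
\end{proof}

Take $C=\max\{2C_1,\,1+|\cC|C_1,\,1/T_0\}$. If $\mu=CT<1$, then $T\le T_0$, and the barrier
\[
B(t,x)=(1-Ct)\,\Phi(t,x)
\]
satisfies $0<(1-\mu)\Phi\le B\le\Phi$. By Lemma \ref{local}, at almost every good time,
\begin{equation}
\D B=-C\Phi+(1-Ct)\D\Phi\le-C_1\Phi\le\D(w_p^2). \label{key}
\end{equation}

We claim that all times are good. The good times form a closed set, which contains $T$ because $w_p(T,\cdot)=0$. Let $\tau\ge0$ be the least time such that all of $[\tau,T]$ is good. By (\ref{key}) and (\ref{dynkin}), applied to $B-w_p^2$,
\[
B(\tau,x)-w_p(\tau,x)^2\ge\E_{\tau,x}B(T,X_T)>0 .
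\]
Hence, $w_p^2<\Phi$ at time $\tau$ for each of the finitely many pairs $(p,x)$. If $\tau>0$, these strict inequalities persist slightly before $\tau$, which contradicts the choice of $\tau$. Thus, $\tau=0$.

Now (\ref{key}) gives $\D B\le0$ at almost every time. Since $\bs z(X_0)=\bs m(0)$, formula (\ref{dynkin}) yields
\[
(1-\mu)\,\E\Phi(t,X_t)\le\E B(t,X_t)\le B(0,X_0)=\frac1N+\varepsilon_N^2 .
\]
By definition, $\sum_cV_c^N(t)\le\E\Phi(t,X_t)$, and by part 1) of Lemma \ref{local}, $W_c^N(t)\le C_1\E\Phi(t,X_t)$. This proves (\ref{bound}). To obtain (\ref{original}), replace $C$ by $(1+M)C$ and use $N_{\max}\le N$.
\end{proof}

The bound (\ref{original}) is the conclusion of \cite[Theorem 1]{AS}, since the Euclidean norm dominates the maximum norm used there. If each $W_c^N$ is instead taken from a separate game whose reference node has class $c$, it suffices to apply the theorem to each game and multiply $C$ by $|\cC|$. By Remark \ref{weights}, (\ref{original}) always holds for the weights $\pi_c^N=\pi_c$. It also holds for $\pi_c^N=N_c/N$ when $N_c/N-\pi_c=O(N^{-1/2})$. The additional hypothesis $T<T^*$ of \cite{AS} comes from the gradient estimate and does not appear here.

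The proof also shows why that estimate can be avoided. The control of node $p$ depends on its costs at the neighboring configurations $x^{p,j}$. The earlier proofs estimate errors only along the equilibrium path, and they need the gradient estimate to pass to these neighbors. The inequality $w_p^2\le\Phi$ already holds at the neighbors, so only the explicit function $\Phi$ has to be compared at $x$ and $x^{p,j}$.

\section{An Example on the Link Probabilities}

This section is not used in the proof. It shows that (\ref{original}) needs a condition on $\varepsilon_N$.

Consider two classes, labeled by their degrees $k=1,2$, with $\pi_1=\pi_2=1/2$. Let $\lambda_k=\beta_k^E=\beta_k^L=0$, $s_k=k+2$, and $Q_T=13$, and take any $T>0$ with $Tv_{\max}\le1$. The reference node has degree $1$, and $N_2/N=1/2-d_N$, where $d_N\ge0$ and $d_N\sim N^{-1/4}$. We use (\ref{links}) with $\pi_k^N=N_k/N$, with or without the factor $1/\langle k\rangle=2/3$.

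In both cases, every node faces $\Theta,\eta\le3/2$, so $A_k\ge k+2-k\Theta\ge1$. The cost is therefore strongly convex at every configuration, and the best response is Lipschitz in $\bs y$. With this response inserted, (\ref{hjN}) is a locally Lipschitz differential equation whose solution stays in $[0,1]$. Hence, the finite game has an equilibrium.

When $\Theta=0$, we have $R_k=0$, $A_k=k\eta+2k+5\in[7,12]$, and
\[
H_k^S=(13-aA_k)^2+(1-a)(y^L-y^S).
\]
For $\bs y\in[0,1]^{\cS}$, this function is strictly decreasing on $[0,1]$. The best response is thus $a=1$, and all rates out of $S$ vanish. Consequently, $\bs m_k\equiv\bs e_S$ and $\bar\alpha_k\equiv1$ give an MFE, and no node of the finite game ever leaves $S$. A node of degree $1$ pays $(6-\eta)^2$ per unit time, so $u_1^S(0)=25T$.

With the factor $1/\langle k\rangle$, the reference node faces $\eta=1-2d_N/3$. Then $U_0(0,X_0)=T(5+2d_N/3)^2$, and
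\[
W_1^N(0)\ge36T^2d_N^2\sim36T^2N^{-1/2}.
\]
Thus, for these weights, $N_c/N\to\pi_c$ alone does not give the rate $1/N$. Without the factor, $\eta=3/2-d_N$ and $U_0(0,X_0)\to81T/4\ne25T$, so the error does not even tend to zero.

\section{Conclusion}

We have reproved the short-horizon convergence of the finite IoBT game, under strong convexity at the initial mean field, with the single function $B=(1-Ct)\Phi$. Read backward in time, inequality (\ref{key}) bounds the errors in the cost functions at all configurations. Read forward, it bounds the mean of $\Phi$. The resulting error is $O(1/N+\varepsilon_N^2)$, which gives the bound of \cite{AS} whenever $\varepsilon_N=O(N^{-1/2})$. Like the original theorem, the result makes no claim about long horizons.

\section*{Appendix A: Proof of Proposition \ref{br}}

The rates are bounded, so (\ref{kol}) gives $\|\bar{\bg}(t)-(0,1)\|=O(t)$. By (\ref{convex}) and the continuity of $A_c$, there is a constant $T_0\in(0,1]$ such that $|A_c(\bar{\bg}(t))|\ge|A_c(0,1)|/2>0$ for all $c$ and $t\le T\le T_0$.

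Fix $t$, and let $\bar a=\bar\alpha_c(t)$. Let $g$ and $\bar g$ be the derivatives of $H_c^S(\cdot,\bg,\bs y)$ and $H_c^S(\cdot,\bar{\bg},\bs u_c)$. Since $a$ and $\bar a$ are minimizers on $[0,1]$, we have $g(a)(a-\bar a)\le0\le\bar g(\bar a)(a-\bar a)$. The function $\bar g$ is affine with slope $2A_c(\bar{\bg})^2$, so
\[
2A_c(\bar{\bg})^2(a-\bar a)^2=\big(\bar g(a)-\bar g(\bar a)\big)(a-\bar a)\le\big(\bar g(a)-g(a)\big)(a-\bar a).
\]
Thus, $|a-\bar a|=O(|\bar g(a)-g(a)|)$. The claim follows because
\[
\partial_aH_c^S=2A_c(Q_c-Q_T)+R_c(y^I-y^E)+L_c(y^S-y^L)
\]
is Lipschitz on $[0,1]\times\Omega\times[0,v_{\max}]^{\cS}$. \qed

\section*{Appendix B: Proof of Lemma \ref{local}}

Fix a good time $t$, and write $c=c(p)$ and $l=x_p$.

1) Changing the state of one node moves $\bs z$ by at most $\sqrt2/(\rho N)$. Since $\Phi\ge1/N$,
\[
w_p(t,x^{p,j})^2\le\Phi(t,x^{p,j})\le2\Phi(t,x)+\frac{4}{\rho^2N^2}=O(\Phi(t,x)).
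\]
The four numbers $w_p(t,x^{p,j})$ are the coordinates of $\bs U_p-\bs u_c$, so part 1) follows.

2) The map $\Gamma$ in (\ref{Gamma}) is linear, so $\|\bg_p-\bar{\bg}\|\le\varepsilon_N+\|\Gamma(\bs z-\bs m)\|=O(\sqrt\Phi)$. If $l=S$, then part 1) and Proposition \ref{br} give $|\alpha_p-\bar\alpha_c|=O(\sqrt\Phi)$, outside a null set of times. The rates and running costs are Lipschitz, and they are constant when $l\ne S$. Hence, for every node $p$,
\begin{equation}
r_p^j=\bar G_c^{lj}+O(\sqrt\Phi),\qquad v_p=\bar v_c^l+O(\sqrt\Phi). \label{close}
\end{equation}
By (\ref{hjN}), (\ref{hj}), (\ref{close}), and the boundedness of $\bs u_c$,
\[
\D w_p=\bar v_c^l-v_p+\sum_j(\bar G_c^{lj}-r_p^j)(u_c^j-u_c^l)=O(\sqrt\Phi).
\]
Also, $\D\bs z_c$ is the average of $\sum_jr_q^j(\bs e_j-\bs e_{x_q})$ over the background nodes $q$ of class $c$. Thus, by (\ref{close}) and (\ref{kol}), for every class $c$,
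\[
\D(\bs z_c-\bs m_c)=\sum_{i,j\in\cS}(z_c^i-m_c^i)\,\bar G_c^{ij}(\bs e_j-\bs e_i)+O(\sqrt\Phi)=O(\sqrt\Phi).
\]
Finally, expanding the square gives, for any scalar or vector function $f$,
\[
\D\|f\|^2=2f\cdot\D f+\sum_{q,j}r_q^j\,\|f(t,x^{q,j})-f(t,x)\|^2 .
\]
For $f=w_p$ and for $f=\bs z-\bs m$, both $f$ and $\D f$ are $O(\sqrt\Phi)$, so the first term is $O(\Phi)$. For $f=w_p$, the sum is nonnegative, which gives $\D(w_p^2)\ge-C_1\Phi$. For $f=\bs z-\bs m$, the sum has $4(N+1)$ terms of size $O(N^{-2})$, so it is $O(1/N)=O(\Phi)$. This gives $\D\Phi\le C_1\Phi$. \qed

\end{document}
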